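# A Short Proof of the Speedup for Fixed-Depth Decision Trees under Naïve Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that can afford only $d$ tests per instance is a decision tree of depth $d$. Farhangfar, Greiner and Zinkevich (2008) gave an algorithm, OptNbDt, that finds the most accurate such tree under a Naïve Bayes model of a dataset $S$. For two classes and $n$ features with at most $r$ values each, their theorem bounds its time by $O(n|S|+(nr)^{d-1}d\log(nr))$ and its space by $O(d(nr)^d)$. Here arithmetic has unit cost, and leaf labels are read off from the posterior. Their proof merges piecewise linear functions. We obtain a simpler proof by implementing the algorithm's preprocessing step differently. It rests on one observation: a line that lies below $2d-1$ others at some point stays below $d$ of them on one whole side of that point. No envelope is constructed and no pieces are counted.

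## 1 Introduction

When measurements are expensive, a classifier may be allowed only a few of them. A physician who can order $d$ tests, each chosen after seeing the earlier results, is following a decision tree of depth $d$. Dynamic programming finds the best such tree, but most of its work goes into trying every feature at every position on the last level.

Farhangfar, Greiner and Zinkevich (2008) showed how to avoid that work when there are two classes and the features are independent given the class. The quality of a last test then depends on the earlier tests only through the posterior probability $x$ of the positive class. Their OptNbDt algorithm prepares an *opt-feature list* (OFL), which ranks the $d$ best features as a function of $x$, and fills in the last level by lookup. The hard part of their theorem is to prepare this list cheaply.

This paper proves their theorem, with the same time and space bounds, using a simpler construction of the list. We view each feature as a set of at most $r+1$ lines, and rank the features at the median of the posteriors that the algorithm will need. By the pigeonhole principle, all but at most $2d-1$ lines can be discarded on one side of this median. We then recurse on the two sides.

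Section 2 reviews earlier work. Section 3 fixes the computational conventions, recalls the algorithm and gives the complete proof. Section 4 compares the two proofs.

## 2 Literature Review

Exact methods for shallow trees include those of Auer, Holte and Maass (1995), Nijssen and Fromont (2007) and Demirović *et al.* (2022). They optimize the fit to a sample and do not assume independence. The theorem studied here, the OptNbDt algorithm and the reduction in Section 3.1 are all due to Farhangfar *et al.* (2008). We know of no later proof of their theorem.

Our tools have familiar sources. Lemma 1 is the likelihood-ratio rule of Neyman and Pearson (1933). Choosing among classifiers by comparing linear functions of the class prior is the basis of the ROC convex hull method (Provost & Fawcett 2001).

The closest precedent for Lemma 2 is the Li–Chao tree (Li 2026, describing a lecture from 2012), which keeps the winning line at a midpoint and sends the loser to one side. Solving the middle query first is also standard for monotone matrices (Aggarwal *et al.* 1987), and Kravets and Park (1991) select several extreme entries in each row of a totally monotone array. Those methods rank individual lines or entries. We must rank *features*, and many of the highest lines may belong to a single feature. Lemma 2 adapts the Li–Chao rule to this situation. None of these results is assumed below.

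## 3 OptNbDt Algorithm

### 3.1 Foundations

There are $n$ features, each with at most $r\ge2$ values, and two classes, $+$ and $-$. Put $N=nr$. We take $1\le d\le n$, as greater depth does not help. Accuracy is measured under the Naïve Bayes distribution $P$ estimated from $S$, which is given by tables of $P(c)$ and $P(f\mid c)$ for each class $c$ and feature value $f$. As in the original paper, computing these tables is charged $O(n|S|)$ time.[^1] Exact arithmetic and comparisons have unit cost.

A *path* $\pi$ is a sequence of feature–value pairs with distinct features. Let $x_\pi=P(+\mid\pi)$, with $x_\pi=0$ if $P(\pi)=0$. For a feature $F\notin\pi$, independence gives $P(\pi,F{=}f,c)=P(\pi)P(c\mid\pi)P(f\mid c)$. Testing $F$ after $\pi$, and labeling the leaves optimally, therefore contributes $P(\pi)\,\mathrm{Acc}(F,x_\pi)$ to the accuracy, where

$$\mathrm{Acc}(F,x)=\sum_{f}\max\{\,xP(f\mid+),\ (1-x)P(f\mid-)\,\}.\tag{1}$$

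We record such a last test as the pair $(F,x_\pi)$. The label for outcome $f$ is then found in constant time, by seeing which term in (1) is larger.[^2]

A repeated test can be bypassed, and a leaf above depth $d$ can be split on an unused feature with its label copied. Neither step changes a prediction, so we may assume that every branch tests exactly $d$ distinct features. Let $V(\pi)$ be the largest contribution to the accuracy of any subtree placed after $\pi$. Subtrees under different outcomes are chosen independently, so

$$V(\pi)=\begin{cases}\displaystyle\max_{F\notin\pi}\ \sum_f V(\pi\circ\langle F,f\rangle)&\text{if }|\pi|<d-1,\\[2ex] \displaystyle P(\pi)\max_{F\notin\pi}\mathrm{Acc}(F,x_\pi)&\text{if }|\pi|=d-1.\end{cases}\tag{2}$$

The maximizing features, read from the empty path downward, form an optimal tree.

Let $\mathrm{OFL}(x)$ list $d$ features with the highest scores $\mathrm{Acc}(F,x)$, best first. OptNbDt has two steps.

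1. Compute a representation of the OFL.
2. Evaluate (2) by dynamic programming. At each path $\pi$ of length $d-1$, use the first feature of $\mathrm{OFL}(x_\pi)$ that is not in $\pi$.

Such a path excludes only $d-1$ features, so this feature exists, and it attains the maximum in (2). The algorithm is thus correct, and it remains to implement it.

### 3.2 Implementation

**Replacing features by lines:** The score of a feature is determined by a few threshold rules.

**Lemma 1.** *Each function $\mathrm{Acc}(F,\cdot)$ is the maximum of at most $r+1$ lines, which can be found in $O(r\log r)$ time.*

*Proof.* Ignore values of probability zero in both classes. Sort the others, $f_1,f_2,\dots$, by increasing $t_f=P(f\mid-)/\bigl(P(f\mid+)+P(f\mid-)\bigr)$. Using prefix sums, form the lines

$$\ell_k(x)=x\sum_{i\le k}P(f_i\mid+)+(1-x)\sum_{i>k}P(f_i\mid-),$$

for $k$ from $0$ to the number of values. Each line selects one term from every maximum in (1), so it is at most $\mathrm{Acc}(F,x)$. The first term is the larger exactly when $t_f<x$. Equality therefore holds when $k$ is the number of such values. ∎

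Let $\mathcal L$ be the collection of all these lines, each tagged with its feature, so $|\mathcal L|\le2N$. One line *beats* another at $x$ if it is higher there, with ties settled by a fixed numbering of $\mathcal L$.

For $L\subseteq\mathcal L$, define the list $\mathrm{top}_j(L,x)$ as follows. Scan $L$ from best to worst at $x$, keep the first line met from each feature, and stop when $j$ lines are kept or $L$ is exhausted. Deleting lines that are not kept leaves this list unchanged. It can be computed without sorting, in $O(j|L|)$ time, by $j$ passes that each pick the best line of an unmarked feature and mark that feature.

By Lemma 1, $\mathrm{top}_d(\mathcal L,x)$ gives $\mathrm{OFL}(x)$, and the heights of its lines at $x$ are the scores.

**Splitting a set of lines:** The next lemma is the heart of the proof.

**Lemma 2.** *Given $L\subseteq\mathcal L$ and $z\in[0,1]$, we can find in $O(d|L|)$ time sets $L^-,L^+\subseteq L$ such that $|L^-|+|L^+|<|L|+2d$ and*

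$$\mathrm{top}_d(L,x)=\begin{cases}\mathrm{top}_d(L^-,x)&\text{for all }x\le z,\\ \mathrm{top}_d(L^+,x)&\text{for all }x\ge z.\end{cases}$$

*Proof.* A line that beats $\ell$ at $z$ also beats it on one whole side of $z$: the right side if its slope is at least that of $\ell$, and the left side otherwise.

Put the lines of $K=\mathrm{top}_{2d-1}(L,z)$ into both sets, and consider any other $\ell\in L$.

- If $K$ contains a line of the same feature as $\ell$, that line beats $\ell$ at $z$, and hence on one side of $z$.
- Otherwise $K$ consists of $2d-1$ lines of different features, all beating $\ell$ at $z$. At least $d$ of them beat $\ell$ on the same side.

In either case, $\ell$ is absent from $\mathrm{top}_d(L,x)$ throughout that side. Put $\ell$ only into the set for the other side. This takes $O(d)$ comparisons per line, and only the lines of $K$ are duplicated. ∎

**Computing and using the OFL:** Let $X$ be the sorted set of posteriors $x_\pi$ of the paths of length $d-1$, and let $q=|X|$. We represent the OFL by the binary search tree $\mathrm{Build}(\mathcal L,X)$.

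> $\mathrm{Build}(L,Y)$:
>
> 1. If $Y$ is empty, return a leaf storing $L$.
> 2. Let $z$ be a median element of $Y$, and split $L$ at $z$ by Lemma 2.
> 3. Return a node storing $z$ and $\mathrm{top}_d(L,z)$, with children $\mathrm{Build}(L^-,\{y\in Y:y<z\})$ and $\mathrm{Build}(L^+,\{y\in Y:y>z\})$.

To look up $x$, search for it in this tree. If it is found, return the stored list. If the search ends at a leaf storing $L$, return $\mathrm{top}_d(L,x)$. By Lemma 2, no step of the search changes $\mathrm{top}_d(\cdot,x)$, so the answer is $\mathrm{OFL}(x)$ for every $x\in[0,1]$. For $x\in X$, the stored list is reached in $O(\log 2q)$ steps.

The recursion has depth at most $1+\log_2q$. There are fewer than $2^j$ splits above depth $j$, and each adds fewer than $2d$ lines. The calls at depth $j$ therefore hold at most $2N+2d\cdot2^j$ lines in total. Summing over $j$, at $O(d)$ time per line, the construction takes time

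$$O(dN\log 2q+d^2q).\tag{3}$$

We can now add up the costs.

**Theorem** (Farhangfar, Greiner & Zinkevich 2008)**.** *Let $S$ be a dataset with two classes and $n$ features of at most $r$ values each. With the conventions of Section 3.1, OptNbDt finds a depth-$d$ tree of maximum accuracy under the Naïve Bayes model, in $O(n|S|+(nr)^{d-1}d\log(nr))$ time and $O(d(nr)^d)$ space.*

*Proof.* Optimality was shown in Section 3.1. If $d=1$, the list is needed only at $x=P(+)$, and we evaluate (1) directly in one pass over the tables. Suppose $d\ge2$, and put $B=N^{d-1}d\log N$.

There are at most $N^j$ paths of length $j$, and so at most $2N^{d-1}$ of length below $d$. A depth-first traversal visits them in $O(N^{d-1})$ time, marking the features of the current path and updating $P(\pi,+)$ and $P(\pi,-)$ by one multiplication each. Sorting the posteriors and removing duplicates yields $X$ in $O(B)$ time. Lemma 1 yields $\mathcal L$ in $O(N\log r)$ time.

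The $(d-1)!$ reorderings of a path of length $d-1$ share one posterior, so $q\le N^{d-1}/(d-1)!$. Hence $d^2q=O(N^{d-1})$ and $\log 2q=O(d\log N)$. Also $dN\le2N^{d-1}$, because $2\le d\le N$. Thus (3) is $O(B)$.

A second traversal evaluates (2). Each path of length $d-1$ needs one lookup at a point of $X$ and a scan of $d$ entries, which take $O(d\log N)$ time. The remaining sums and maxima take constant time per path. The total time is $O(n|S|+B)$.

The tables occupy $O(N)$ space. The rest of the algorithm uses no more space than time, and $B\le dN^d$. ∎

## 4 Comparison with the Original Proof

Both proofs begin with (1) and (2). The original then develops sums and maxima of piecewise linear functions, with a bound on the number of pieces for each operation. It runs one merging recursion over the values of each feature and another over the features. Finally, it extends the construction by analogy to ranks $2,\dots,d$.

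That last step needs a further argument. The merging analysis uses the rule that the maximum of functions with $k_1$ and $k_2$ pieces has at most $k_1+k_2$ pieces. The rule holds for convex functions but fails in general: the maximum of $\min\{x,1-x\}$ and the constant $1/4$ has four pieces. The second-best score need not be convex, since it has a concave corner where the two best features cross.

In the present proof, the first recursion becomes a sort. The second recursion and its extension to lower ranks become Lemma 2, which treats all $d$ ranks at once and needs no general-position assumption. The number of times the ranking changes never enters the argument.

Our search tree is balanced on $X$. A lookup outside $X$ is correct but may be slow, whereas the original implementation aims at fast lookups everywhere. OptNbDt makes no lookup outside $X$, so this difference does not affect the theorem.

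## 5 Conclusion

**Extensions:** The proof also covers unequal nonnegative rewards for correctly identifying the two classes, since these merely rescale the two terms in (1). It does not cover three or more classes, where the posterior no longer lies on a line.

**Contributions:** We have given a self-contained proof of the OptNbDt theorem with its original time and space bounds. The opt-feature list comes from a single recursion, justified by the fact that among $2d-1$ lines that beat a given line at a point, $d$ go on beating it on the same side.

[^1]: This presumes that the tables have size $O(n|S|)$, as they do when every value occurs in $S$. It matters only for $d=1$, since otherwise an extra $O(N)$ fits within the time bound.

[^2]: The original pseudocode likewise selects the last features without writing out their leaves. The stated time bound requires some such convention: for $n=d=2$ and $|S|=r$ it is $O(r\log r)$, while the tree can have $r^2$ leaves.
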